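# Optimal sample size and a sharp threshold for random sampling of signals with bounded derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many random samples are needed to preserve the $L_p$ norm of every signal in a given class? We study this question for
$$H_{\gamma,\Omega}=\{f\in C(\overline\Omega):\|Df\|_{L_\infty}\le\gamma\|f\|_{L_\infty}\},\qquad \Omega=(0,1)^d,$$
where $1\le p<\infty$ and $p\gamma\ge1$. We give an explicit number of independent uniform samples that suffices for relative error $\varepsilon$ with probability $1-\delta$. When $\varepsilon$ and $\delta$ are below a constant depending only on $d$, this number is also necessary, up to a factor depending only on $d$. For fixed $p$, the result lowers the power $\gamma^{d^2+3d}$ required by a theorem of Yang and Tao to the optimal $\gamma^{d+d^2/p}$.

Furthermore, for fixed $d$, $p$ and $\varepsilon\in(0,1)$, we prove that as $\gamma\to\infty$ the probability of stability jumps from $0$ to $1$ at $n\sim\tau(\varepsilon)\gamma^{d+d^2/p}$. The constant $\tau(\varepsilon)$ is given by a variational formula for a Poisson process.

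**MSC:** 94A20; 60E15; 41A17; 60D05

**Keywords:** Sampling inequalities; Signals with bounded derivatives; Optimal matching; Sharp threshold

## 1 Introduction

A digital system sees an analog signal only through finitely many of its values, so it matters whether these values reflect the size of the signal. For bandlimited signals and regular samples on the line, the Shannon–Whittaker theorem gives an exact identity. In other settings one asks for sampling inequalities. On $\Omega=(0,1)^d$, with $1\le p<\infty$ and $0<\varepsilon<1$, their nearly tight form is
$$(1-\varepsilon)\int_\Omega|f|^p\le\frac1n\sum_{j=1}^n|f(x_j)|^p\le(1+\varepsilon)\int_\Omega|f|^p\qquad\forall f\in V.\tag{1.1}$$

Such inequalities have been studied for many classes $V$. Aldroubi and Gröchenig [1] treated nonuniform sampling in shift-invariant spaces. Random points were considered by Bass and Gröchenig [2] for bandlimited functions, by Führ and Xian [3] for shift-invariant spaces, and by Li, Sun and Xian [4] for reproducing kernel spaces. Recent results for finite-dimensional spaces, and general chaining bounds, can be found in [5, 6]. Temlyakov [7] and Kosov and Temlyakov [8] estimated the absolute error of discretization on function classes.

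This paper concerns the infinite-dimensional cone
$$V=H_{\gamma,\Omega}:=\{f\in C(\overline\Omega):\|Df\|_{L_\infty(\Omega)}\le\gamma\|f\|_{L_\infty(\Omega)}\},\qquad |Df|=\sum_{i=1}^d|\partial_if|,$$
with independent points $x_j$ uniformly distributed in $\Omega$. We write
$$\kappa=p\gamma,\qquad L=\kappa^{1+d/p},\qquad q=\min\{p,\ln(e\kappa)\},\qquad
\psi_d(\varepsilon)=\begin{cases}\varepsilon^{-2},&d=1,\\ \varepsilon^{-2}\ln(e/\varepsilon),&d=2,\\ \varepsilon^{-d},&d\ge3,\end{cases}$$
and we assume $\kappa\ge1$. The case $\kappa<1$ reduces to classical results; see the end of Sect. 3.

The closest earlier result is that of Yang and Tao [9, Theorem 3.3]. With $\lambda=\varepsilon((p+1)\gamma)^{-d}$, it bounds the probability that (1.1) fails by
$$4\exp\Big(\frac{4p}{\lambda}+\Big(\frac{8p\gamma}{\lambda}\Big)^d\ln3-\frac{3n\lambda^2}{24+4\lambda}\Big).$$
This is less than $1$ only if $n\ge\kappa^{d^2+3d}\varepsilon^{-d-2}$. One can do better by inserting into their argument the optimal bounds for the absolute error on Lipschitz functions, due to Ajtai, Komlós and Tusnády [10] and Dudley [11]. At a fixed confidence level, this gives a sample size of order $\psi_d(\varepsilon\kappa^{-d-1})$. As we shall see, even this has the correct order in $\gamma$ only when $p=1$ and $d\ge3$.

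Our purpose is to determine the sample size. Put
$$N(\varepsilon,\delta):=\kappa^{d+d^2/p}\Big(\psi_d(\varepsilon)+\frac{\min\{p,\ln(e\kappa)\}}{\varepsilon^2}\Big)+\frac{\kappa^d}{\varepsilon^2}\ln\frac1\delta.\tag{1.2}$$
We prove the following three statements.

- For all $\varepsilon,\delta\in(0,1)$, the condition $n\ge C(d)N(\varepsilon,\delta)$ gives (1.1) with probability at least $1-\delta$ (Theorem 3.5).
- For $\varepsilon,\delta\le c_0(d)$, the condition $n\ge c(d)N(\varepsilon,\delta)$ is necessary (Theorem 4.4).
- For fixed $d$, $p$ and $\varepsilon\in(0,1)$, there is a sharp threshold at $\tau(\varepsilon)\gamma^{d+d^2/p}$ as $\gamma\to\infty$ (Theorem 4.6).

For example, let $d=p=2$ and fix a small $\delta$. The two earlier bounds have the orders $\gamma^{10}\varepsilon^{-4}$ and $\gamma^6\varepsilon^{-2}\ln(\gamma/\varepsilon)$, whereas the true order for small $\varepsilon$ is $\gamma^4\varepsilon^{-2}\ln(1/\varepsilon)$.

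Several of our tools come from earlier work. The error in (1.1) is a ratio-type empirical process in the sense of Giné and Koltchinskii [12]. Slicing a function by levels is a familiar device in discretization, going back to Bourgain, Lindenstrauss and Milman [13]. Here each level is given its own spatial scale, at which the matching estimates are applied. The idea of bounding discretization errors from below by integration errors appears in [7]. The distance to the nodes is a standard measure of their quality; Krieg and Sonnleitner [14] used it to prove optimality results for random points in Sobolev approximation. The subadditivity argument of Sect. 4.2 follows [15, 16].

Section 2 contains notation and two deterministic estimates. Section 3 proves the sampling inequalities. Section 4.1 gives the lower bounds, and Sect. 4.2 establishes the threshold. Section 5 lists the questions left open.

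## 2 Preliminaries

Functions are real-valued, and $\int$ without a domain means $\int_\Omega$. The letters $c,C$ denote positive constants that **depend only on $d$** and may change from line to line. We write $|x|=\max_i|x_i|$, and $|U|$ for the measure of a set $U$. Distances and Lipschitz constants refer to this norm, so that $\operatorname{Lip}f=\|Df\|_{L_\infty}$. For $M\in\mathbb N$, let $\mathcal Q_M$ be the division of $\overline\Omega$ into $M^d$ closed cubes of side $1/M$. Almost surely no random point lies on the boundary of such a cube.

Let $H^*_{\gamma,\Omega}=\{f\in H_{\gamma,\Omega}:\|f\|_{L_\infty}=1\}$, and define
$$\mathcal E_n(g)=\frac1n\sum_{j=1}^ng(x_j)-\int g,\qquad\Delta_n=\sup_{f\in H^*_{\gamma,\Omega}}\frac{|\mathcal E_n(|f|^p)|}{\int|f|^p}.$$
By homogeneity, (1.1) is the event $\Delta_n\le\varepsilon$. All our suprema are over separable families and can be treated as countable.

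For $y>0$ let
$$r(y)=y^{-1/2}\ \ (d=1),\qquad r(y)=\sqrt{\ln(e+y)/y}\ \ (d=2),\qquad r(y)=y^{-1/d}\ \ (d\ge3).$$
Then $r(y)$ decreases, $yr(y)$ increases, and $r(y)\ge y^{-1/2}$ for $y\ge1$. For $0<\varepsilon<1$ we have $\psi_d(\varepsilon/2)\le C\psi_d(\varepsilon)$ and
$$y\ge C\psi_d(\varepsilon)\ \Longrightarrow\ r(y)\le\varepsilon\ \Longrightarrow\ y\ge c\,\psi_d(\varepsilon).\tag{2.1}$$
Comparing volumes shows that every set $X$ of at most $n$ points satisfies
$$\big|\{x\in\Omega:\operatorname{dist}(x,X)\ge\tfrac14n^{-1/d}\}\big|\ge\tfrac12.\tag{2.2}$$

Finally, set
$$\chi(x)=(1-\gamma|x|)_+,\qquad b=(d+1)\kappa^d,\qquad\beta=\frac{(p+1)\cdots(p+d)}{d!}.$$
The first proposition is a form of the comparison with a cone used in [9].

**Proposition 2.1** *If $f\in H^*_{\gamma,\Omega}$ and $\Psi$ is nondecreasing on $[0,1]$, then $\int\Psi(|f|)\ge\int\Psi(\chi)$. In particular, $\int|f|^p\ge1/b$. If $\gamma\ge1$, then $\int\chi^p=\gamma^{-d}/\beta$.*

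*Proof* Choose $x^*$ with $|f(x^*)|=1$. Then $|f(x)|\ge(1-\gamma|x-x^*|)_+$. The set $\{x\in\Omega:|x-x^*|\le\rho\}$ has measure at least $\min\{\rho,1\}^d$, with equality for $x^*=0$. This proves the first claim. Bernoulli's inequality gives $\chi^p\ge(1-\kappa|x|)_+$, and the latter function has integral $1/b$. For $\gamma\ge1$,
$$\int\chi^p=d\gamma^{-d}\int_0^1(1-\rho)^p\rho^{d-1}\,d\rho=\gamma^{-d}/\beta.\qquad\square$$

The next proposition shows that a sampling inequality on $H_{\gamma,\Omega}$ controls integration errors at the scale $1/L$. This scale can be much finer than $1/\gamma$.

**Proposition 2.2** *Let $\mathcal E$ be a linear functional on $C(\overline\Omega)$ such that $|\mathcal E(|f|^p)|\le\Delta\int|f|^p$ for all $f\in H_{\gamma,\Omega}$. Let $J=\lceil L\rceil$, and let $U$ be a union of cubes of $\mathcal Q_J$. If $\phi:\overline\Omega\to[0,1]$ vanishes outside $U$ and $\operatorname{Lip}\phi\le J$, then*
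$$|\mathcal E(\phi)|\le C\Delta\,(|U|+e^{-p}).$$

*Proof* We may assume $U\ne\emptyset$. Put $\lambda=L/24$, so that $\lambda\ge J/48$, and let
$$w_0(x)=\exp\big(p-\lambda\operatorname{dist}(x,U)\big),\qquad w_1=w_0+e^p\phi/48.$$
Since $w_0=e^p$ on $U$, we have $0<w_i\le2w_0\le2e^p$ and $|Dw_i|\le2\lambda w_i$ almost everywhere, for $i=0,1$. Hence
$$\operatorname{Lip}(w_i^{1/p})\le\frac{4e\lambda}{p}\le\frac{L}{2p}.$$
Thus both $(\kappa^{-d}w_i)^{1/p}$ and $e^{-\gamma|x|/2}$ are $\gamma/2$-Lipschitz. By the triangle inequality in $\ell_p^2$, the functions
$$f_i=\big(e^{-\kappa|x|/2}+\kappa^{-d}w_i\big)^{1/p}$$
are $\gamma$-Lipschitz. As $f_i(0)\ge1$, they belong to $H_{\gamma,\Omega}$.

For $Q\in\mathcal Q_J$, the bound $\lambda\ge J/48$ gives $\int_{\mathbb R^d}e^{-\lambda\operatorname{dist}(x,Q)}dx\le C|Q|$. Therefore $\int w_i\le Ce^p|U|$ and $\int f_i^p\le C\kappa^{-d}(1+e^p|U|)$. It remains to apply $\mathcal E$ to the identity $\phi=48\kappa^de^{-p}(f_1^p-f_0^p)$. $\square$

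## 3 Stability of random sampling

We use two known results. The first is Bousquet's version of Talagrand's inequality, together with the corresponding variance bound.

**Lemma 3.1** ([17]; [18, Chaps. 11 and 12]) *Let $Z=\sup_{g\in\mathcal F}|\mathcal E_n(g)|$, where $\mathcal F$ is countable and every $g\in\mathcal F$ satisfies $|g-\int g|\le K$ and $\operatorname{Var}g(x_1)\le\sigma^2$. Put $v=\sigma^2+2K\,\mathbb EZ$. Then $\operatorname{Var}Z\le v/n$, and for $t\ge0$,*
$$\operatorname{Prob}\Big(Z>\mathbb EZ+\sqrt{2vt/n}+\frac{Kt}{3n}\Big)\le e^{-t}.$$

Since $\sqrt{4Kt\,\mathbb EZ/n}\le\mathbb EZ+Kt/n$, it follows that
$$\operatorname{Prob}\Big(Z>2\mathbb EZ+\sigma\sqrt{2t/n}+\frac{4Kt}{3n}\Big)\le e^{-t}.\tag{3.1}$$

The second is the optimal matching theorem in dual form.

**Lemma 3.2** ([10, 11]; see also [19]) *Let $W_n=\sup\{\mathcal E_n(\phi):\operatorname{Lip}\phi\le1\}$. Then $c\,r(n)\le\mathbb EW_n\le C\,r(n)$ for all $n\ge1$.*

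We first transfer these results to a small cube. For $Q\in\mathcal Q_M$, let $\mathcal F_Q$ be the set of $M$-Lipschitz functions from $Q$ to $[0,1]$, and define
$$Z_Q=\frac1{|Q|}\sup_{\phi\in\mathcal F_Q}|\mathcal E_n(\phi1_Q)|,\qquad Z_Q^+=\frac1{|Q|}\sup_{\phi\in\mathcal F_Q}\mathcal E_n(\phi1_Q).$$

**Lemma 3.3** *Suppose that $\nu=n|Q|\ge1$. Then*
$$c\,r(\nu)-\nu^{-1/2}\le\mathbb EZ_Q^+\le\mathbb EZ_Q\le C\,r(\nu).\tag{3.2}$$
*Moreover, there is $C_1=C_1(d)\ge2$ such that $s(\nu,k):=C_1\big(r(\nu)+\sqrt{k/\nu}+k/\nu\big)$ satisfies*
$$\mathbb E\big(Z_Q-s(\nu,k)\big)_+\le Ce^{-k}\nu^{-1/2}\qquad\text{for all }k\ge0.\tag{3.3}$$

*Proof* Let $S$ be the number of points in $Q$, and let $\bar\phi$ be the average of $\phi$ over $Q$. Then
$$n\mathcal E_n(\phi1_Q)=\sum_{x_j\in Q}\big(\phi(x_j)-\bar\phi\big)+(S-\nu)\bar\phi.$$
Let $T$ be the supremum of the sum over $\phi\in\mathcal F_Q$. The class is invariant under $\phi\mapsto1-\phi$, so both $\nu Z_Q$ and $\nu Z_Q^+$ differ from $T$ by at most $|S-\nu|$.

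Every $M$-Lipschitz function on $Q$ belongs to $\mathcal F_Q$ after a constant is added. Hence, given $S$, the variable $T$ is distributed as $SW_S$. By Lemma 3.2 its conditional mean is comparable to $Sr(S)$, read as $0$ when $S=0$. The monotonicity properties of $r$ give
$$r(\nu)\min\{S,\nu\}\le Sr(S)\le r(\nu)\max\{S,\nu\}.$$
Since $\mathbb ES=\nu$ and $\mathbb E|S-\nu|\le\sqrt\nu\le\nu$, both $\mathbb E\min\{S,\nu\}$ and $\mathbb E\max\{S,\nu\}$ lie in $[\nu/2,3\nu/2]$. This proves (3.2).

Now apply (3.1) with $K=\sigma^2=1/|Q|$ and $t=k+y$. If $C_1$ is large enough, then
$$\operatorname{Prob}\Big(Z_Q-s(\nu,k)>(\sqrt{2y}+2y)\nu^{-1/2}\Big)\le e^{-k-y}\qquad(y\ge0).$$
Integration gives (3.3). $\square$

For $f\in H^*_{\gamma,\Omega}$, put $G=b|f|^p$ and cut $G$ into the layers
$$G_0=\min\{G,1\},\qquad G_k=\min\{G,2^k\}-\min\{G,2^{k-1}\}\quad(k\ge1).$$
We have $G_k=0$ for $k>k_*:=\lceil\log_2b\rceil$. For integers $m\ge0$ define
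$$\Delta_{n,m}=\sup_{f\in H^*_{\gamma,\Omega}}\frac{\big|\mathcal E_n\big(\sum_{k\ge m}G_k\big)\big|}{\int G}.$$
Then $\Delta_{n,0}=\Delta_n$. The case $m\ge1$, in which $\sum_{k\ge m}G_k=(G-2^{m-1})_+$, will be needed in Sect. 4.2.

**Lemma 3.4** *Let $\nu=n(6(d+1)L)^{-d}$. If $0\le m\le k_*$ and $\nu2^{m/p}\ge1$, then*
$$\mathbb E\Delta_{n,m}\le C\max_{m\le k\le k_*}s(\nu2^{k/p},k).$$

*Proof* Let $\Lambda=\kappa b^{1/p}\le(d+1)L$, so that $\operatorname{Lip}(G^{1/p})\le\Lambda/p$. For $0\le k\le k_*$ put
$$\Lambda_k=\Lambda2^{-k/p},\qquad M_k=\lceil4\Lambda_k\rceil,\qquad\nu_k=nM_k^{-d}.$$
Since $2^k\le2b$, we have $\Lambda_k\ge1/2$. Hence $M_k\le6\Lambda_k$ and $\nu_k\ge\nu2^{k/p}$. Also $0\le G_k\le2^k$, and the chain rule gives $\operatorname{Lip}G_k\le2^k\Lambda_k$. Thus $2^{-k}G_k$ belongs to $\mathcal F_Q$ on every $Q\in\mathcal Q_{M_k}$.

Call $Q\in\mathcal Q_{M_k}$ *active* if $G_k$ does not vanish identically on it, and let $V_k$ be the total volume of the active cubes. For $k\ge1$, an active cube contains a point where $G>2^{k-1}$. Throughout that cube,
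$$G^{1/p}\ge2^{(k-1)/p}-\frac{\Lambda}{pM_k}\ge2^{(k-1)/p}\Big(1-\frac1{2p}\Big),$$
and so $G\ge2^{k-2}$. By Proposition 2.1 we have $\int G\ge1$. Therefore
$$\sum_{k=0}^{k_*}2^kV_k\le1+\int\sum_{k\ge1}2^k1_{\{2^k\le4G\}}\le1+8\int G\le9\int G.\tag{3.4}$$

Let $s^*$ be the maximum in the statement. Then
$$|\mathcal E_n(G_k)|\le2^k\sum_{Q\text{ active}}|Q|Z_Q\le2^kV_ks^*+2^k\sum_{Q\in\mathcal Q_{M_k}}|Q|(Z_Q-s^*)_+.$$
The last sum does not depend on $f$. Summing over $k$, and using (3.4) and $\int G\ge1$, we obtain
$$\Delta_{n,m}\le9s^*+\sum_{k=m}^{k_*}2^k\sum_{Q\in\mathcal Q_{M_k}}|Q|(Z_Q-s^*)_+.$$
For $m\le k\le k_*$ we have $\nu_k\ge1$ and $s^*\ge s(\nu_k,k)\ge\nu_k^{-1/2}$. By (3.3), the double sum has expectation at most $Cs^*\sum_{k\ge0}(2/e)^k\le Cs^*$. $\square$

**Theorem 3.5** *Let $d\ge1$, $1\le p<\infty$, $p\gamma\ge1$ and $0<\varepsilon<1$. Let $x_1,\dots,x_n$ be independent and uniformly distributed in $\Omega$. There is a constant $C$, depending only on $d$, such that if*
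$$n\ge C\,(p\gamma)^{d+d^2/p}\Big(\psi_d(\varepsilon)+\frac{\min\{p,\ln(ep\gamma)\}}{\varepsilon^2}\Big),\tag{3.5}$$
*then (1.1) holds for all $f\in H_{\gamma,\Omega}$ with probability at least*
$$1-\exp\Big(-\frac{n\varepsilon^2}{16(d+1)(p\gamma)^d}\Big).\tag{3.6}$$
*In particular, for every $\delta\in(0,1)$, the probability is at least $1-\delta$ when $n\ge CN(\varepsilon,\delta)$.*

*Proof* For $0\le k\le k_*$ we have $k2^{-k/p}\le\min\{p,k_*\}\le Cq$. Let $\nu$ be as in Lemma 3.4. Condition (3.5) ensures that $\nu\ge q\ge1$, so the lemma with $m=0$ gives
$$\mathbb E\Delta_n\le C\big(r(\nu)+\sqrt{q/\nu}\big).$$
By (2.1), this is at most $\varepsilon/4$ if the constant in (3.5) is large enough.

By Proposition 2.1, the functions $|f|^p/\int|f|^p$ take values in $[0,b]$, and they have mean $1$. So (3.1) applies with $K=\sigma^2=b$. Taking $t=n\varepsilon^2/(16b)$, we find that
$$\Delta_n\le\frac\varepsilon2+\frac{\varepsilon}{\sqrt8}+\frac{\varepsilon^2}{12}<\varepsilon$$
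with probability at least $1-e^{-t}$. $\square$

Minkowski's inequality gives at once a version for noisy samples.

**Corollary 3.6** *Under the assumptions of Theorem 3.5, including (3.5), the following holds with probability at least (3.6). For every $f\in H_{\gamma,\Omega}$, every $\rho\ge0$, and all errors $e_j$ with $\frac1n\sum_j|e_j|^p\le\rho^p\|f\|_{L_p}^p$,*
$$\big((1-\varepsilon)^{1/p}-\rho\big)\|f\|_{L_p}\le\Big(\frac1n\sum_{j=1}^n|f(x_j)+e_j|^p\Big)^{1/p}\le\big((1+\varepsilon)^{1/p}+\rho\big)\|f\|_{L_p}.$$

We remark that in the excluded range $0<\kappa<1$ one has
$$\tfrac12\kappa W_n\le\Delta_n\le(d+1)\kappa W_n,$$
so the problem becomes the classical one of Lemma 3.2. For the upper bound, use $\operatorname{Lip}|f|^p\le\kappa$ and $\int|f|^p\ge\int(1-|x|)=1/(d+1)$ for $f\in H^*_{\gamma,\Omega}$. For the lower bound, note that $(1+\kappa\phi)^{1/p}\in H_{\gamma,\Omega}$ whenever $0\le\phi\le1$ and $\operatorname{Lip}\phi\le1$.

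## 4 Optimality and sharp threshold

### 4.1 Lower bounds for the sample size

We begin with arbitrary nodes and weights.

**Proposition 4.1** *Let $\kappa\ge1$. Suppose that nodes $x_1,\dots,x_n\in\overline\Omega$ and real weights $\omega_j$ satisfy*
$$\Big|\sum_{j=1}^n\omega_j|f(x_j)|^p-\int|f|^p\Big|\le\varepsilon\int|f|^p\qquad\forall f\in H_{\gamma,\Omega}.\tag{4.1}$$
*If $0<\varepsilon\le c$, then $n\ge c(L/\varepsilon)^d$. Conversely, if $0<\varepsilon<1$ and $M\ge CL/\varepsilon$, then the centers of the cubes of $\mathcal Q_M$, with weights $M^{-d}$, satisfy (4.1).*

*Proof* Let $X$ be the set of nodes. The function $\phi=\min\{1,L\operatorname{dist}(\cdot,X)\}$ vanishes on $X$. By (2.2) and Proposition 2.2 with $U=\overline\Omega$,
$$\tfrac12\min\{1,\tfrac14Ln^{-1/d}\}\le\int\phi\le C\varepsilon.$$
This proves the first claim.

For the converse, let $g=|f|^p$ with $f\in H^*_{\gamma,\Omega}$, and let $I=\int g\ge1/b$. Then
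$$|Dg|\le\kappa(g+I)^{1-1/p}\le\kappa I^{-1/p}(g+I)\le(d+1)L(g+I).$$
On each cube of $\mathcal Q_M$, the function $g+I$ therefore varies by a factor of at most $e^{(d+1)L/M}$. The quadrature errors of $g$ and $g+I$ coincide, so they are at most $2I(e^{(d+1)L/M}-1)\le\varepsilon I$. $\square$

For random points we need a standard converse of Bernstein's inequality. We include a proof.

**Lemma 4.2** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero, variance $\sigma^2$ and $|\xi_j|\le1$. If $1\le t\le n\sigma^2/2$, then*
$$\operatorname{Prob}\Big(\frac1n\sum_{j=1}^n\xi_j\ge\frac\sigma{26}\sqrt{\frac tn}\Big)\ge e^{-5-t}.$$

*Proof* Let $k=\lceil t/5\rceil\le t$. Divide the indices into $k$ blocks, each of size at least $n/(2k)\ge\sigma^{-2}$. For a block of size $n'$, let $T$ be its sum divided by $\sigma\sqrt{n'}$. Then $\mathbb ET^2=1$ and $\mathbb ET^4\le3+1/(n'\sigma^2)\le4$. Hölder's inequality gives $\mathbb E|T|\ge1/2$, and hence
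$$\tfrac14\le\mathbb ET_+\le\tfrac18+\operatorname{Prob}(T\ge\tfrac18)^{1/2}.$$
So $T\ge1/8$ in every block with probability at least $64^{-k}\ge e^{-5-t}$. In that case the total sum is at least $\frac{k\sigma}{8}\sqrt{n/(2k)}\ge\sigma\sqrt{nt}/26$. $\square$

**Lemma 4.3** *There is $C_2=C_2(d)\ge1$ such that, for $n\ge C_2qL^d$,*
$$\mathbb E\Delta_n\ge c\big(r(n/L^d)+\sqrt{qL^d/n}\big).$$

*Proof* Let $J=\lceil L\rceil$ and $\nu=nJ^{-d}$, so that $2^{-d}C_2q\le\nu\le n/L^d$. We treat the two terms in turn.

For $Q\in\mathcal Q_J$, let $\phi_Q=J\operatorname{dist}(\cdot,\mathbb R^d\setminus Q)$. Conditioning on whether $x_1\in Q$ shows that $\operatorname{Var}\phi_Q(x_1)\ge c|Q|$. If $C_2$ is large, Lemma 4.2 applies with $t=q$. Thus, for a suitable $c_1=c_1(d)>0$, the events
$$A_Q=\big\{\mathcal E_n(\phi_Q)\ge c_1|Q|\sqrt{q/\nu}\big\}$$
have a common probability $\pi\ge e^{-5-q}$.

Distinct events $A_Q$ and $A_{Q'}$ have nonpositive covariance. Indeed, given the numbers $S_Q,S_{Q'}$ of points in the two cubes, they are independent with probabilities $P(S_Q),P(S_{Q'})$. The function $P$ is nondecreasing because $\phi_Q\ge0$. Given $S_Q$, the count $S_{Q'}$ is binomial with $n-S_Q$ trials, so $\mathbb E(P(S_{Q'})\mid S_Q)$ is nonincreasing in $S_Q$. Chebyshev's association inequality now gives the claim.

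Let $V=\sum_Q|Q|1_{A_Q}$. Since $J^{-d}\le1/\kappa\le e^{1-q}\le e^6\pi$, we have
$$\mathbb EV=\pi,\qquad\mathbb EV^2\le\pi^2+\pi J^{-d}\le C\pi^2.$$
By the Paley–Zygmund inequality, $V\ge\pi/2$ with probability at least $c$. On this event $e^{-p}\le e^{-q}\le CV$. Proposition 2.2, applied to $\phi=\sum_Q1_{A_Q}\phi_Q$, then gives
$$c_1V\sqrt{q/\nu}\le\mathcal E_n(\phi)\le C\Delta_n(V+e^{-p})\le C\Delta_nV.$$
Consequently,
$$\mathbb E\Delta_n\ge c\sqrt{q/\nu}.\tag{4.2}$$

Next, let $\mathcal Q'$ consist of those cubes $\prod_l[i_l/J,(i_l+1)/J]$ of $\mathcal Q_J$ for which every $i_l$ is even. Their union $U'$ has measure at least $2^{-d}$, and their mutual distances are at least $1/J$. Any choice of one function from $\mathcal F_Q$ for each $Q\in\mathcal Q'$ therefore defines a $J$-Lipschitz function on $U'$. It extends to a $J$-Lipschitz function $\phi:\overline\Omega\to[0,1]$, and Proposition 2.2 gives $\mathcal E_n(\phi)\le C\Delta_n$.

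Let $\mathcal G$ be the $\sigma$-algebra recording which points lie in $U'$, and their positions. Given $\mathcal G$, the other points are uniform in $\Omega\setminus U'$. Hence, for every fixed $\phi$ as above,
$$\mathbb E\big(\mathcal E_n(\phi1_{\Omega\setminus U'})\mid\mathcal G\big)\ge-|\mathcal E_n(1_{U'})|.$$
We take conditional expectations, and then the supremum over a countable dense set of choices. This yields
$$C\,\mathbb E(\Delta_n\mid\mathcal G)\ge\sum_{Q\in\mathcal Q'}|Q|Z_Q^+-|\mathcal E_n(1_{U'})|.$$
By (3.2) and $\mathbb E|\mathcal E_n(1_{U'})|\le n^{-1/2}\le\nu^{-1/2}$, we get $C\,\mathbb E\Delta_n\ge c\,r(\nu)-2\nu^{-1/2}$. By (4.2), $\nu^{-1/2}\le C\,\mathbb E\Delta_n$, so $\mathbb E\Delta_n\ge c\,r(\nu)$. Together with (4.2) and $\nu\le n/L^d$, this proves the lemma. $\square$

**Theorem 4.4** *There are $c_0,c>0$, depending only on $d$, with the following property. Let $1\le p<\infty$, $p\gamma\ge1$ and $0<\varepsilon,\delta\le c_0$. If $n$ independent uniform points satisfy (1.1) for all $f\in H_{\gamma,\Omega}$ with probability at least $1-\delta$, then $n\ge cN(\varepsilon,\delta)$, where $N$ is given by (1.2).*

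*Proof* The constants $c,C$ below do not depend on $c_0$, which is taken sufficiently small. Proposition 4.1 gives $n\ge c\kappa^d/c_0$.

We first obtain the last term of (1.2). The function $g=e^{-\kappa|x|}$ is the $p$th power of $e^{-\gamma|x|}\in H^*_{\gamma,\Omega}$, and $\int g\le C\kappa^{-d}$. We have $g\ge e^{-1/4}$ on a set of measure $(4\kappa)^{-d}$, and $g\le e^{-1/2}$ on a set of measure at least $1/2$. Thus $\sigma^2:=\operatorname{Var}g(x_1)\ge c\kappa^{-d}$.

Put $t=\frac12\min\{\ln(1/\delta),n\sigma^2\}$. For small $c_0$ we have $t\ge1$ and $e^{-5-t}>\delta$. So the event in Lemma 4.2, with $\xi_j=g(x_j)-\int g$, intersects $\{\Delta_n\le\varepsilon\}$. It follows that $\frac\sigma{26}\sqrt{t/n}\le\varepsilon\int g$, and hence $t\le Cn\varepsilon^2\kappa^{-d}$. For small $c_0$ this excludes $t=n\sigma^2/2$. Therefore
$$n\ge c\,\kappa^d\varepsilon^{-2}\ln(1/\delta).\tag{4.3}$$

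In particular, $b/n\le C\varepsilon^2$. Since $\operatorname{Prob}(\Delta_n\le\varepsilon)\ge1/2$, Chebyshev's inequality and Lemma 3.1 give
$$\mathbb E\Delta_n\le\varepsilon+\sqrt{2\operatorname{Var}\Delta_n}\le\varepsilon+C\varepsilon\sqrt{1+2\mathbb E\Delta_n}.$$
Hence $\mathbb E\Delta_n\le C\varepsilon$.

The sequence $\mathbb E\Delta_n$ is nonincreasing, because $\mathcal E_{n+1}$ is the average of the $n+1$ functionals obtained by omitting one point. At $n_0=\lceil C_2qL^d\rceil$, Lemma 4.3 gives $\mathbb E\Delta_{n_0}\ge c$. For small $c_0$ we must therefore have $n>n_0$, and then Lemma 4.3 yields
$$r(n/L^d)+\sqrt{qL^d/n}\le C\varepsilon.$$
By (2.1), $n\ge cL^d(\psi_d(\varepsilon)+q\varepsilon^{-2})$. Adding (4.3) completes the proof. $\square$

Comparison with Proposition 4.1 shows the cost of sampling at random. Fix $p$ and $\delta\le c_0$, and let $\varepsilon$ be small. For $d\ge3$, uniform random points are as good as the best nodes and weights, up to a factor independent of $\gamma$ and $\varepsilon$. They lose a factor of exact order $\ln(1/\varepsilon)$ for $d=2$, and $1/\varepsilon$ for $d=1$.

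### 4.2 The threshold constant

In this subsection $d$ and $p$ are fixed. For $a,R>0$, $\varepsilon\in(0,1)$ and a finite set $Y\subset[0,R]^d$, let
$$F^\pm_{a,\varepsilon}(Y,R)=\frac1{R^d}\sup_v\Big\{\pm\Big(\sum_{y\in Y}v(y)^p-\int_{[0,R]^d}v^p\Big)-\varepsilon\int_{[0,R]^d}v^p\Big\},$$
where $v$ ranges over the $1$-Lipschitz functions from $[0,R]^d$ to $[0,a]$. Let $\Pi_R$ be a Poisson process of intensity one on $[0,R]^d$. With $\beta=(p+1)\cdots(p+d)/d!$ as before, define
$$\Phi_a^\pm(\varepsilon)=\inf_{R>0}\mathbb EF^\pm_{a,\varepsilon}(\Pi_R,R),\qquad\Phi(\varepsilon)=\max_\pm\sup_{a>0}\Phi^\pm_a(\varepsilon),\qquad\tau(\varepsilon)=\Big(\frac{\beta\,\Phi(\varepsilon)}{\varepsilon}\Big)^{d/p}.\tag{4.4}$$
For the moment, $\Phi$ and $\tau$ are allowed to be infinite.

**Lemma 4.5** *For fixed $a>0$ and $\varepsilon\in(0,1)$, as $n\to\infty$,*
$$F_n^\pm(a,\varepsilon):=\sup\Big\{\pm\mathcal E_n(v^p)-\varepsilon\int v^p:\ 0\le v\le a,\ \operatorname{Lip}v\le n^{1/d}\Big\}\longrightarrow\Phi_a^\pm(\varepsilon)$$
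*in probability. Moreover, $\Phi$ is convex and positive on $(0,1)$.*

*Proof* Pack $\lfloor R'/R\rfloor^d$ cubes of side $R$ into $[0,R']^d$, and let $D$ be the remainder. An admissible function on the large cube restricts to an admissible function on each small cube. Since $F^\pm_{a,\varepsilon}\ge0$,
$$\mathbb EF^\pm_{a,\varepsilon}(\Pi_{R'},R')\le\mathbb EF^\pm_{a,\varepsilon}(\Pi_R,R)+2a^p|D|(R')^{-d}.$$
The last term vanishes as $R'\to\infty$. Hence the infimum in (4.4) is also the limit as $R\to\infty$.

For $R=n^{1/d}$ we have $F_n^\pm(a,\varepsilon)=F^\pm_{a,\varepsilon}(\{Rx_1,\dots,Rx_n\},R)$. We may take $\Pi_R=\{Rx_j:j\le S\}$, where $S$ is an independent Poisson variable with mean $n$. Adding, removing or moving one point changes $F^\pm_{a,\varepsilon}$ by at most $a^p/n$. So the two expectations differ by at most $a^pn^{-1/2}$, and the Efron–Stein inequality gives $\operatorname{Var}F_n^\pm\le a^{2p}/n$. This proves the convergence.

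Each $F^\pm_{a,\varepsilon}$ is convex in $\varepsilon$, and convexity passes to expectations, limits and suprema. Finally, let $X=\{x_1,\dots,x_n\}$ and $v=\min\{1,n^{1/d}\operatorname{dist}(\cdot,X)\}$. By (2.2), $F_n^-(1,\varepsilon)\ge\frac12(1-\varepsilon)4^{-p}$, so $\Phi(\varepsilon)>0$. $\square$

**Theorem 4.6** *Fix $d\ge1$, $1\le p<\infty$ and $0<\varepsilon<1$. Then $0<\tau(\varepsilon)<\infty$. Suppose that $\gamma\to\infty$ and $n\gamma^{-d-d^2/p}\to\alpha\in[0,\infty]$. Then, for $n$ independent uniform points,*
$$\operatorname{Prob}\big((1.1)\text{ holds for all }f\in H_{\gamma,\Omega}\big)\longrightarrow\begin{cases}0,&\alpha<\tau(\varepsilon),\\1,&\alpha>\tau(\varepsilon).\end{cases}$$

*Proof* Lemma 4.5 gives $\tau(\varepsilon)>0$. Assume $\gamma\ge1$, and put $h=n^{1/d}/\gamma$. By Proposition 2.1,
$$\theta_n:=\int(h\chi)^p=\frac{h^p}{\beta\gamma^d}\longrightarrow\theta:=\frac{\alpha^{p/d}}\beta.$$
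Thus $\alpha<\tau(\varepsilon)$ means $\varepsilon\theta<\Phi(\varepsilon)$, and $\alpha>\tau(\varepsilon)$ means $\varepsilon\theta>\Phi(\varepsilon)$.

*Step 1: $\alpha=0$.* Let $X$ be the sample. The function $f=\max\{\chi,\gamma\operatorname{dist}(\cdot,X)\}$ belongs to $H_{\gamma,\Omega}$ and equals $\chi$ on $X$. By (2.2), $\int f^p\ge\frac12(4h)^{-p}$. Markov's inequality, applied to $\frac1n\sum_j\chi(x_j)^p$, gives
$$\operatorname{Prob}(\Delta_n\le\varepsilon)\le\frac{2\cdot4^p\,\theta_n}{1-\varepsilon}\longrightarrow0.$$

*Step 2: $0<\alpha<\tau(\varepsilon)$.* Choose a sign and $a>0$ with $\Phi_a^\pm(\varepsilon)>\varepsilon\theta$. Let $v$ be admissible for $F_n^\pm(a,\varepsilon)$, and put $u=\max\{v,h\chi\}$. Then $\operatorname{Lip}u\le\gamma h$ and $u(0)\ge h$, so $u\in H_{\gamma,\Omega}$. With $B=[0,1/\gamma]^d$, we have
$$u^p=v^p+(h\chi)^p-z,\qquad0\le z\le a^p1_B.$$
Taking the supremum over $v$ gives
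$$\sup_u\Big(\pm\mathcal E_n(u^p)-\varepsilon\int u^p\Big)\ge F_n^\pm(a,\varepsilon)-\varepsilon\theta_n-|\mathcal E_n((h\chi)^p)|-a^p\Big(\frac1n\sum_j1_B(x_j)+|B|\Big).$$
The last term has mean $2a^p\gamma^{-d}\to0$. The centered variable $\mathcal E_n((h\chi)^p)$ has variance at most $h^p\theta_n/n=\beta\theta_n^2\gamma^d/n\to0$. So the right side converges in probability to $\Phi_a^\pm(\varepsilon)-\varepsilon\theta>0$, and (1.1) fails with probability tending to one.

*Step 3: large $\alpha$.* We have $q\le p$, and $n/\kappa^d\to\infty$ whenever $\alpha>0$. By Theorem 3.5, $\operatorname{Prob}(\Delta_n\le\varepsilon)\to1$ for all sufficiently large $\alpha$, including $\alpha=\infty$. In view of Step 2, this forces $\tau(\varepsilon)<\infty$. The argument applies to every $\varepsilon\in(0,1)$. Hence the convex function $\Phi$ is finite, and therefore continuous, on $(0,1)$.

*Step 4: $\tau(\varepsilon)<\alpha<\infty$.* By continuity there is $\varepsilon'\in(0,\varepsilon)$ with $\Phi(\varepsilon')<\varepsilon'\theta$. The number $\nu$ in Lemma 3.4 tends to a positive limit. Hence $\sup_{k\ge m}s(\nu2^{k/p},k)\to0$ as $m\to\infty$, uniformly for large $\gamma$. Given $\zeta>0$, Lemma 3.4 and Markov's inequality therefore provide a fixed $m\ge1$ such that
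$$\operatorname{Prob}(\Delta_{n,m}>\varepsilon-\varepsilon')\le\zeta\qquad\text{for all large }\gamma.$$
The ratio $h^p/b=\beta\theta_n/((d+1)p^d)$ is bounded. Thus the numbers $a_n=(2^{m-1}h^p/b)^{1/p}$ are bounded by a fixed $a$.

For $f\in H^*_{\gamma,\Omega}$, put
$$u=h|f|,\qquad v=\min\{u,a_n\},\qquad w=u^p-v^p=\frac{h^p}b\,(G-2^{m-1})_+.$$
Then $v$ is admissible for $F_n^\pm(a,\varepsilon')$, and $|\mathcal E_n(w)|\le\Delta_{n,m}\int u^p$. Proposition 2.1 with $\Psi(y)=(h^py^p-a^p)_+$ gives
$$\int w\ge\int\big((h\chi)^p-a^p\big)_+\ge\theta_n-a^p\gamma^{-d}.$$
On the event $\Delta_{n,m}\le\varepsilon-\varepsilon'$, we obtain for both signs
$$\pm\mathcal E_n(u^p)-\varepsilon\int u^p\le\pm\mathcal E_n(v^p)-\varepsilon'\int v^p-\varepsilon'\int w\le F_n^\pm(a,\varepsilon')-\varepsilon'(\theta_n-a^p\gamma^{-d}).$$
The right side does not depend on $f$. By Lemma 4.5, it converges in probability to a number not exceeding $\Phi(\varepsilon')-\varepsilon'\theta<0$. Hence $\liminf\operatorname{Prob}(\Delta_n\le\varepsilon)\ge1-\zeta$. Since $\zeta$ is arbitrary, the proof is complete. $\square$

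We have $q=p$ for large $\gamma$, and $1\le p^{d^2/p}\le C$. Theorems 3.5, 4.4 and 4.6 thus show that, for $\varepsilon\le c_0(d)$, the constant $\tau(\varepsilon)$ has the order $p^d(\psi_d(\varepsilon)+p\varepsilon^{-2})$, uniformly in $p$.

## 5 Conclusion and future work

For $p\gamma\ge1$ and small $\varepsilon,\delta$, we determined the number of uniform random samples required for the sampling inequalities on $H_{\gamma,\Omega}$, up to a factor depending only on the dimension. The relevant length is $(p\gamma)^{-1-d/p}$. The reason is that a single peak of height one can be accompanied by an oscillating background of height $(p\gamma)^{-d/p}$ with comparable $L_p$ norm. For fixed $d$, $p$ and $\varepsilon\in(0,1)$, the balance between peak and background also gives the exact threshold as $\gamma\to\infty$.

We have not evaluated (4.4) in closed form, nor have we found the width of the transition window or the best dependence of the constants on $d$. The corresponding problem for bounds on higher derivatives also remains to be studied.
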